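# The Attainable Accuracy of Nearly Consistent Split Monotone Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for split variational inclusions with fixed-point constraints usually assume that an exact solution exists. We assume only that some point of norm at most $R$ has small residuals, and ask which residuals can be guaranteed after a bounded number of rounds of resolvent evaluations. For an infinite dimensional Hilbert domain and any nonzero bounded linear operator $A$, the answer is decided by the sign of one explicit number; only the case in which this number vanishes is left open. In particular, for two or more nonexpansive mappings with a common $\delta$-fixed point, the threshold is exactly $\sqrt{\delta^2+2\delta R}$, even for randomized methods. Suppose next that $A$ is not surjective, that the domain tolerances lie uniformly above their own thresholds, and that the range constraint has error $\delta>0$ and tolerance $\varepsilon\ge3\delta$. Then the deterministic cost lies, up to a polynomial factor, between the covering numbers at radii $\varepsilon\pm2\delta$ of the image of the unit ball under $\sqrt{\delta R}\,(A^*A)^{1/4}$. Finally, tolerances above the threshold are compatible with strong convergence to the hierarchical solution as they tend to zero.

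**Keywords:** split variational inclusion; common fixed point; inexact data; oracle complexity; essential norm; metric entropy

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $\mathbb B_R$ be the closed ball of radius $R>0$ about the origin of $H_1$. Let $A:H_1\to H_2$ be a nonzero bounded linear operator. After rescaling $H_2$, we assume throughout that $\|A\|=1$. Given maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$, and at most countably many nonexpansive mappings $S_i$ on $H_1$, consider the problem of finding $x\in H_1$ with
$$0\in B_1x,\qquad 0\in B_2(Ax),\qquad x=S_ix\quad\text{for all } i. \tag{1}$$
The first two conditions form the split variational inclusion problem [1–3]. Ceng and Yuan [4] treated (1) by an implicit viscosity method. If the solution set $\Omega$ is nonempty, their theorem gives strong convergence to the solution of a strongly monotone variational inequality over $\Omega$, called the hierarchical solution.

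An arbitrarily small error in the data can make $\Omega$ empty. It is therefore natural to ask how accurately (1) can be solved when it is only nearly consistent.

Fix $\lambda>0$ and put $J_0=(I+\lambda B_2)^{-1}$, $J_1=(I+\lambda B_1)^{-1}$ and $J_{i+1}=\frac12(I+S_i)$. By Minty's theorem [5], these are arbitrary firmly nonexpansive mappings. We call $(J_0,(J_i)_{i\in\Lambda})$ a *system*, where $1\in\Lambda\subset\{1,2,\dots\}$. Its residuals are
$$r_0(x)=\|Ax-J_0Ax\|,\qquad r_i(x)=\|x-J_ix\|\quad(i\in\Lambda).$$
For $\boldsymbol\delta=(\delta_i)$, a *$\boldsymbol\delta$-solution* is a point $p$ with $r_i(p)\le\delta_i$ for all $i$. The system is *$(\boldsymbol\delta,R)$-consistent* if it has a $\boldsymbol\delta$-solution in $\mathbb B_R$. Equivalently, each $J_i$ is uniformly within $\delta_i$ of the corresponding member of a system with an exact solution in $\mathbb B_R$. To see this, add to each $J_i$ its residual vector at $p$.

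A *method* knows $A$, $R$, $\boldsymbol\delta$ and tolerances $\boldsymbol\varepsilon=(\varepsilon_i)$ with $\varepsilon_i>\delta_i\ge0$. In one *round* it evaluates all $J_i$, $i\in\Lambda$, at one point of $H_1$, and $J_0$ at one point of $H_2$. The points may depend on earlier answers and, measurably, on a random seed. All other computation is free. We call $\boldsymbol\varepsilon$ *attainable* if, for some finite $N$, a deterministic method returns an $\boldsymbol\varepsilon$-solution of every $(\boldsymbol\delta,R)$-consistent system within $N$ rounds.

For a single nonexpansive mapping, optimal methods and matching lower bounds are known [6–8], and the inconsistent case is treated in [9]. For several mappings, Zaslavski [10] analyzed many algorithms under computational errors of size $\delta$, typically obtaining accuracy of order $\sqrt\delta$. Combettes and Woodstock [11] and Combettes [12] replaced inconsistent split systems by tractable monotone relaxations. To my knowledge, it was not known whether the square root is a defect of particular algorithms or a property of the problem.

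This paper shows that it is a property of the problem.

- Theorem 1 determines the attainable tolerances, apart from a boundary case, for every $A$ when $\dim H_1=\infty$. The criterion involves only pairs of constraints. It depends on $A$ through its essential norm and its modulus of surjectivity.
- Theorem 2 determines the cost of reducing the range residual, up to a polynomial factor and a shift of $2\delta_0$ in the tolerance. It assumes that $A$ is not surjective, that $\varepsilon_0\ge3\delta_0>0$, and that the domain tolerances lie uniformly above their own thresholds.
- Theorem 3 shows that the method of Theorem 1 can also select the hierarchical solution in the limit of vanishing errors and tolerances.

Several ingredients are classical. The updates are relaxation steps [13], and the lower bounds use the indistinguishability argument of Nemirovsky and Yudin [14]. The functions in Lemma 5 are modeled on extremal examples for the Brøndsted–Rockafellar theorem [15]. In Theorem 2 we discretize the sum of a point and a dual vector, an idea related to Minty's parametrization [5] and Dudley's approximation of convex bodies [16]. The regularizing term there has the form used by Marino and Xu [17] and in [4]. Theorem 3 uses Polyak's switching rule [18].

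## 2. Preliminaries

A mapping $J$ on a Hilbert space $H$ is firmly nonexpansive if $F=I-J$ satisfies
$$\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2\quad\text{for all }x,y. \tag{2}$$
Equivalently, $I-2F$ is nonexpansive. Examples are the projection $P_C$ onto a nonempty closed convex set and the proximal mapping $\operatorname{prox}_f=(I+\partial f)^{-1}$ of a continuous convex function. We refer to [19] for these and other standard facts.

The essential norm and the modulus of surjectivity of $A$ are
$$\|A\|_e=\inf\{\|A|_{E^\perp}\|:\dim E<\infty\},\qquad \sigma=\inf\{\|A^*y\|:\|y\|=1\}.$$
The operator $A$ is compact exactly when $\|A\|_e=0$. It is surjective exactly when $\sigma>0$, and then $A^*(AA^*)^{-1}$ is a right inverse of norm $1/\sigma$.

For $\varepsilon>\delta\ge0$ and $h\ge0$, define the *margin*
$$m(\varepsilon,\delta,h)=\varepsilon-\psi(h^2),\qquad \psi(t)=\delta\sqrt{1+\frac{t}{\varepsilon^2-\delta^2}}. \tag{3}$$
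The function $\psi$ is nondecreasing and concave on $[0,\infty)$, and $m\le\varepsilon-\delta$. Squaring shows that
$$m(\varepsilon,\delta,h)\ \text{ has the same sign as }\ \varepsilon^2-\delta^2-\delta h. \tag{4}$$
For $\gamma>0$, we call $v$ a *$\gamma$-cut at $c$ for $p$* if $\|v\|^2\le2$ and $\langle v,c-p\rangle\ge\gamma$.

**Lemma 1** (Kirszbraun–Valentine [20])**.** *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$. Consequently, a mapping satisfying (2) on a subset has an extension satisfying (2) on $H$.*

**Lemma 2.** *Let $\|v_k\|^2\le2$ and*
$$c_0=0,\qquad c_{k+1}=P_{\mathbb B_R}\big(c_k-\tfrac\gamma2v_k\big). \tag{5}$$
*For each $p\in\mathbb B_R$ there is an index $k\le2R^2/\gamma^2$ such that $\|c_k-p\|\le R$ and $v_k$ is not a $\gamma$-cut at $c_k$ for $p$.*

**Proof.** A $\gamma$-cut decreases $\|c_k-p\|^2$ by at least $\gamma^2/2$. Thus, if $v_0,\dots,v_{k-1}$ are $\gamma$-cuts, then $0\le\|c_k-p\|^2\le R^2-k\gamma^2/2$. Take the first index at which the cut property fails. □

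The next lemma records what one large residual reveals about an approximate fixed point.

**Lemma 3.** *Let $J$ be firmly nonexpansive on $H$, let $c\in H$, and put $m=m(\varepsilon,\delta,h)$ and $\omega=\psi'(h^2)$. Suppose that $x-Jx=ge$ with $\|e\|=1$ and $g>\varepsilon$. Write $x-c=ae+d$ with $d\perp e$, and put $v=e+2\omega d$. Then*
$$\langle v,c-p\rangle\ge m-a-\omega\|d\|^2 \tag{6}$$
*for every $p$ in the set $Z=\{p:\|p-c\|\le h,\ \|p-Jp\|\le\delta\}$.*

**Proof.** Put $u=p-Jp$ and $t=\|u\|\le\delta$. Write $p-Jx=be+w$ with $w\perp e$. By (2), $\langle ge-u,\,u-be-w\rangle\ge0$. Hence
$$gb+t^2\le\langle u,(g+b)e+w\rangle\le t\sqrt{(g+b)^2+\|w\|^2}.$$
If $b>0$, squaring gives $b^2(g^2-t^2)\le t^2(g^2-t^2+\|w\|^2)$. Since $t\le\delta$ and $g>\varepsilon$, we get $b\le\psi(\|w\|^2)$. This inequality is trivial if $b\le0$.

Now $b=g-a-\langle e,c-p\rangle$. Also, $w$ is the component of $p-c-d$ orthogonal to $e$, so
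$$\|w\|^2\le h^2+\|d\|^2+2\langle d,c-p\rangle.$$
By concavity of $\psi$,
$$g-a-\langle e,c-p\rangle\le\psi(h^2)+\omega\big(\|d\|^2+2\langle d,c-p\rangle\big),$$
which implies (6). □

**Lemma 4.** *Let $J,c,m,Z$ be as in Lemma 3, and let $s\ge0$ and $\gamma>0$.*

*(i) If $m-s\ge\gamma$, $\|x-c\|\le s$ and $\|x-Jx\|>\varepsilon$, then the vector $v$ of Lemma 3 satisfies $\|v\|^2\le2$ and is a $\gamma$-cut at $c$ for every $p\in Z$.*

*(ii) If $m+s\ge2\gamma$, then a number of evaluations of $J$ depending only on $\varepsilon,\delta,s,\gamma$ produces either a vector $v$ with these two properties, or a point $x$ with $\|x-c\|\le s$ and $\|x-Jx\|\le\varepsilon$.*

**Proof.** Note that $0\le2\omega\le\delta/(\varepsilon^2-\delta^2)$.

(i) Since $s\le m\le\varepsilon-\delta$, we have $2\omega s\le1$. Therefore $\|v\|^2=1+4\omega^2\|d\|^2\le2$ and
$$a+\omega\|d\|^2\le a+\omega(s+a)(s-a)\le s.$$
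Now apply (6).

(ii) Let $C$ be the closed ball with center $c$ and radius $s$. Iterate $x_0=c$, $x_{n+1}=P_CJx_n$. The mapping $P_CJ$ is $\frac23$-averaged and has a fixed point in $C$. The standard estimate for averaged mappings gives
$$\|x_n-x_{n+1}\|\le\Delta_n:=s\sqrt{2/(n+1)}.$$
Suppose that $x=x_n$ has residual $g>\varepsilon$, and use the notation of Lemma 3. The projection inequality, tested at $y=c-se\in C$, gives
$$g\langle e,x_{n+1}-y\rangle\le\langle x_n-x_{n+1},x_{n+1}-y\rangle\le2s\Delta_n.$$
Thus $a+s=\langle e,x_n-y\rangle\le\eta_n:=(1+2s/\varepsilon)\Delta_n$, and $\|d\|^2\le s^2-a^2\le2s\eta_n$. By (6),
$$\langle v,c-p\rangle\ge m+s-(1+2\omega s)\eta_n,\qquad \|v\|^2\le1+8\omega^2s\eta_n.$$
Since $\eta_n\to0$, a sufficiently large $n$, depending only on $\varepsilon,\delta,s,\gamma$, has the required property. □

The lower bound in Theorem 1 needs only maxima of three affine functions.

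**Lemma 5.** *Let $m=m(\varepsilon,\delta,h)$, $b=\varepsilon-m$ and $\eta>0$. For a unit vector $e$, put*
$$\ell(y)=\langle y,e\rangle+b,\qquad(\alpha,\beta)=\frac{\delta\,(\varepsilon+b,\ h)}{\sqrt{(\varepsilon+b)^2+h^2}},\qquad f=\max\{\alpha\ell,\varepsilon\ell\}.$$
*For a unit vector $u\perp e$, put $f_u(y)=\max\{f(y),\ \alpha\ell(y)+\beta(\langle y,u\rangle-\eta)\}$. Then:*

*(i) $\operatorname{prox}_{f_u}x=\operatorname{prox}_fx$ whenever $\langle x,u\rangle\le\eta$;*

*(ii) $x-\operatorname{prox}_fx=\varepsilon e$ whenever $\langle x,e\rangle\ge m$;*

*(iii) $\|p-\operatorname{prox}_{f_u}p\|=\delta$ whenever $p\perp e$ and $\langle p,u\rangle\ge h+\eta$;*

*(iv) if $h=0$, then $\|p-\operatorname{prox}_fp\|=\delta$ for every $p\perp e$.*

**Proof.** We have $0\le\alpha\le\delta\le b$ and $\beta\ge0$.

(i) The point $y=\operatorname{prox}_fx$ differs from $x$ by a multiple of $e$, so $f_u(y)=f(y)$. Since $f_u\ge f$, this point also minimizes $f_u+\frac12\|\cdot-x\|^2$.

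(ii) At $y=x-\varepsilon e$ we have $\ell(y)\ge0$. Hence $\varepsilon e\in\partial f(y)$.

(iii) The identity $b^2(\varepsilon^2-\delta^2)=\delta^2(\varepsilon^2-\delta^2+h^2)$ gives
$$\varepsilon b+\delta^2=\delta\sqrt{(\varepsilon+b)^2+h^2}=\alpha(\varepsilon+b)+\beta h.$$
As $\alpha^2+\beta^2=\delta^2$, this says that $\beta(h-\beta)=(\varepsilon-\alpha)(b-\alpha)$. At $y=p-\alpha e-\beta u$ we therefore have
$$\beta(\langle y,u\rangle-\eta)\ge\beta(h-\beta)=(\varepsilon-\alpha)\ell(y)\ge0.$$
The third affine piece is active, so $p-y=\alpha e+\beta u\in\partial f_u(y)$.

(iv) Here $\alpha=b=\delta$. Thus $\ell(p-\delta e)=0$ and $\delta e\in\partial f(p-\delta e)$. □

## 3. Main Results

Put
$$m_0=m(\varepsilon_0,\delta_0,R\|A\|_e),\qquad m_i=m(\varepsilon_i,\delta_i,R)\quad(i\in\Lambda).$$
Let $\mu$ be the infimum of all the numbers
$$m_0+m_i,\quad m_0+\sigma m_i\quad(i\in\Lambda),\qquad m_i+m_j\quad(i,j\in\Lambda,\ i\ne j). \tag{7}$$

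**Theorem 1.** *Let $H_1$ be infinite dimensional.*

*(i) If $\mu>0$, then $\boldsymbol\varepsilon$ is attainable.*

*(ii) If $\mu<0$, then for every $N$ and every randomized method using at most $N$ rounds, the probability of returning an $\boldsymbol\varepsilon$-solution has infimum zero over the $(\boldsymbol\delta,R)$-consistent systems. This holds even if every $J_i$ is required to be the proximal mapping of a maximum of at most three affine functions.*

**Proof.** Steps 1–3 prove (i), and Steps 4 and 5 prove (ii).

**Step 1. We fix the parameters.** Choose $h_0>R\|A\|_e$ so that $\mu$ stays positive when $m_0$ is replaced by $m(\varepsilon_0,\delta_0,h_0)$. In Steps 1–3, $m_0$ and $\mu$ denote these new values. Choose a finite dimensional subspace $E\subset H_1$ and $\gamma\in(0,\mu/4]$ such that
$$R\|A|_{E^\perp}\|+3\gamma\le h_0. \tag{8}$$
We single out one constraint, to be treated by Lemma 4(ii).

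*Case A: $m_l\le\mu/2$ for some $l\in\Lambda$.* Put $s=\mu/2-m_l\ge0$. By (7),
$$m_l+s\ge2\gamma,\qquad m_j-s\ge2\gamma\quad\text{for all }j\ne l,\text{ including }j=0.$$

*Case B: $m_i>\mu/2$ for all $i\in\Lambda$.* Put $s=\inf_{i\in\Lambda}m_i-\mu/2\ge0$. By (7) and $\sigma\le1$,
$$m_0+\sigma s\ge2\gamma,\qquad m_i-s\ge2\gamma\quad\text{for all }i\in\Lambda.$$

**Step 2. We describe a test at a center $c$.** Call $p$ *admissible* if it is a $\boldsymbol\delta$-solution with $\|c-p\|\le R$ and $\|Ac-Ap\|\le h_0$. The test uses a bounded number of rounds. It returns either an $\boldsymbol\varepsilon$-solution $x$ with $\|x-c\|\le s$, or a vector $v$ with $\|v\|^2\le2$ that is a $\gamma$-cut at $c$ for every admissible $p$.

Observe first that if $w$ is a $\gamma$-cut at $Ac$ for $Ap$, then $A^*w$ is a $\gamma$-cut at $c$ for $p$.

In Case A, apply Lemma 4(ii) to $J_l$, with $h=R$. We obtain a cut, or a point $x$ with $\|x-c\|\le s$ and $r_l(x)\le\varepsilon_l$. In the second event, evaluate the other residuals at $x$. If one exceeds its tolerance, Lemma 4(i) supplies a cut. For the index $0$ we use $h=h_0$ and $\|Ax-Ac\|\le s$. If none exceeds its tolerance, return $x$.

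In Case B, apply Lemma 4(ii) to $J_0$, with center $Ac$, with $h=h_0$, and with $\sigma s$ in place of $s$. We obtain a cut, or a point $y$ with $\|y-Ac\|\le\sigma s$ and $\|y-J_0y\|\le\varepsilon_0$. In the second event, put $x=c$ if $\sigma=0$, and $x=c+A^*(AA^*)^{-1}(y-Ac)$ otherwise. Then $Ax=y$ and $\|x-c\|\le s$. Treat the other residuals by Lemma 4(i), as before.

**Step 3. We construct the method.** Take a finite $\gamma$-net of $E\cap\mathbb B_R$ in $E$. For each point $q$ of the net, run (5) for the indices $k\le2R^2/\gamma^2$ as follows.

- If $\|P_Ec_k-q\|>2\gamma$, put $v_k=(P_Ec_k-q)/\|P_Ec_k-q\|$.
- Otherwise perform the test at $c_k$. Stop if it returns a solution, and use its vector as $v_k$ if it does not.

The total number of rounds is bounded independently of the system.

Let $p\in\mathbb B_R$ be a $\boldsymbol\delta$-solution, and consider a run with $\|P_Ep-q\|\le\gamma$. Suppose that it finds no solution, and let $k$ be any index with $\|c_k-p\|\le R$. In the first alternative, $\langle v_k,c_k-p\rangle\ge2\gamma-\gamma$. In the second, $\|P_E(c_k-p)\|\le3\gamma$, so $p$ is admissible by (8). In both cases $v_k$ is a $\gamma$-cut for $p$. This contradicts Lemma 2 and proves (i).

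**Step 4. We construct a system with no $\boldsymbol\varepsilon$-solution.** Let $\mu<0$. Assume first that $m_0+\tau m_i<0$ for some $i\in\Lambda$ and $\tau\in\{\sigma,1\}$. Choose a unit vector $e'\in H_2$ with $t=\|A^*e'\|$ close to $\tau$, and a unit vector $e\in H_1$ with $A^*e'=te$. By continuity, there are $\varepsilon_0'>\varepsilon_0$, $\varepsilon_i'>\varepsilon_i$ and $\theta\in(0,1)$ such that
$$m_0'+tm_i'<0,\qquad m_0'=m(\varepsilon_0',\delta_0,\theta R\|A\|_e),\quad m_i'=m(\varepsilon_i',\delta_i,\theta R).$$
Choose $\eta\in(0,(1-\theta)R)$. If $\|A\|_e>0$, require also that $\eta<(1-\theta)R\|A\|_e$.

Let $f$ on $H_1$ be given by Lemma 5 with direction $-e$ and the parameters of $m_i'$. Let $\tilde f$ on $H_2$ be given by Lemma 5 with direction $e'$ and the parameters of $m_0'$. The *reference system* has $J_i=\operatorname{prox}_f$, $J_0=\operatorname{prox}_{\tilde f}$, and all other mappings equal to $I$.

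If $-\langle x,e\rangle\ge m_i'$, then $r_i(x)=\varepsilon_i'$ by Lemma 5(ii). Otherwise
$$\langle Ax,e'\rangle=t\langle x,e\rangle\ge-tm_i'>m_0',$$
and $r_0(x)=\varepsilon_0'$. Hence the reference system has no $\boldsymbol\varepsilon$-solution.

**Step 5. We hide a $\boldsymbol\delta$-solution in it.** By the definition of $\|A\|_e$, there is an orthonormal sequence $u_k\perp e$ with $\|Au_k\|\ge\|A\|_e-1/k$. Then $Au_k\perp e'$. Define system $k$ by replacing $f$ with $f_{u_k}$. If $\|A\|_e>0$, also replace $\tilde f$ with $\tilde f_{u_k'}$, where $u_k'=Au_k/\|Au_k\|$ and $k$ is large. By Lemma 5(iii) and (iv), $Ru_k$ is a $\boldsymbol\delta$-solution of system $k$ for all large $k$.

Run the method for at most $N$ rounds on the reference system, and call its output $x$ (put $x=0$ if there is none). Let $G_k$ be the following event: $x$ and all query points in $H_1$ have inner product at most $\eta$ with $u_k$, and, if $\|A\|_e>0$, the point $Ax$ and all query points in $H_2$ have inner product at most $\eta$ with $u_k'$. Both sequences are weakly null, so $\mathbb P(G_k)\to1$ by dominated convergence.

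On $G_k$, Lemma 5(i) and induction on the rounds show that the run on system $k$ with the same seed coincides with the reference run. The residuals at $x$ coincide as well, so the method fails.

The remaining possibility is $m_i+m_j<0$ for distinct $i,j\in\Lambda$. In that case repeat Steps 4 and 5 with $J_j$ in the role of $J_0$ and the identity of $H_1$ in the role of $A$. □

In particular, at most one constraint of an attainable system of tolerances can have a negative margin. For equal errors and tolerances the criterion is especially simple.

**Corollary 1.** *Let $H$ be an infinite dimensional Hilbert space and $\delta>0$. Consider families of a fixed size, at least two and at most countable, of nonexpansive mappings $S_i$ on $H$. Assume that $\sup_i\|p-S_ip\|\le\delta$ for some $p$ with $\|p\|\le R$. The infimum of the values of $\sup_i\|x-S_ix\|$ that can be guaranteed within a bounded number of rounds is*
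$$\sqrt{\delta^2+2\delta R}.$$
*It is the same for randomized methods with any fixed positive probability of success.*

**Proof.** Take $A=I$, so that $\sigma=\|A\|_e=1$. Passing from $S_i$ to $\frac12(I+S_i)$ halves the residuals. For a tolerance $\varepsilon>\delta$ we get $\mu=2m(\varepsilon/2,\delta/2,R)$. Apply (4) and Theorem 1. □

**Remark 1.** The square root requires at least two constraints, not all given by projections. For a single mapping, Lemma 2 and Lemma 4(ii) with large $s$ reach every $\varepsilon>\delta$. If $J$ is a projection, its residual is a convex function, so the vector $e$ of Lemma 3 satisfies $\langle e,x-p\rangle\ge g-\delta$. Thus, by Lemma 2, split feasibility problems can be solved whenever $\inf_i(\varepsilon_i-\delta_i)>0$.

**Remark 2.** The exponent $1/2$ persists for explicitly given mappings. Represent the literals of a 3-SAT formula in $n$ variables by the functions $l(x)=\pm x_k$, and put
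$$\varphi(x)=\max_{\text{clauses}}\ \min_{l\text{ in the clause}}\big(\tfrac1n-l(x)\big)_+ .$$
For $\theta\in(0,1)$, the mappings $S_1(x,t)=((1-\theta^2)x,\theta\varphi(x))$ and $S_2(x,t)=(x,0)$ are nonexpansive. A satisfying assignment gives a point of the unit ball with both residuals at most $\delta=\theta^2$. If there is none, then $\varphi\ge1/n$, and at every point one residual is at least $\theta/(2n)$. Given $a>1/2$, take $\theta=(2n)^{-K}$ with an integer $K>1/(2a-1)$. Then $\delta^a<\theta/(2n)$, so guaranteeing residual $\delta^a$ is NP-hard.

If $A$ is compact, then $m_0=\varepsilon_0-\delta_0$, and Theorem 1 imposes no square root on the range constraint. We now determine the price of this improvement. Write $|A|=(A^*A)^{1/2}$. For $\delta_0=\delta>0$, put
$$\kappa=\delta/R,\qquad T=\sqrt\kappa\,|A|^{1/2}.$$
Let $\mathcal N(r)\le\infty$ be the least number of closed balls of radius $r$ that cover $T(\mathbb B_R)$.

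**Theorem 2.** *Let $H_1$ and $H_2$ have any dimensions. Assume that $\delta_0=\delta>0$, that $\varepsilon_0=\varepsilon\ge3\delta$, and that*
$$\gamma:=\min\Big\{\frac\delta2,\ \inf_{i\in\Lambda}m_i\Big\}>0.$$
*Let $N^*\le\infty$ be the least number of rounds in which a deterministic method finds an $\boldsymbol\varepsilon$-solution of every $(\boldsymbol\delta,R)$-consistent system. If $A$ is not surjective, then*
$$\mathcal N(\varepsilon+2\delta)-1\ \le\ N^*\ \le\ \Big(1+\frac{2R^2}{\gamma^2}\Big)\,\mathcal N(\varepsilon-2\delta), \tag{9}$$
*and a randomized method with success probability at least $1/2$ needs at least $\frac12\mathcal N(2\varepsilon+4\delta)-1$ rounds. The upper bound in (9) holds for every $A$.*

**Proof.** Let $A=U|A|$ be the polar decomposition.

**Step 1. We prove the upper bound.** Assume that $\mathcal N(\varepsilon-2\delta)$ is finite. The set $T(\mathbb B_R)$ is closed and convex. Projecting the centers of an optimal cover onto it, we may take them in the form $Ta$ with $a\in\mathbb B_R$.

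Put $F=I-J_0$. For each such $a$, run (5) for the indices $k\le2R^2/\gamma^2$, using one round at $c=c_k$ and $Ac$. Stop if $c$ is an $\boldsymbol\varepsilon$-solution. If a domain constraint is violated, take $v_k$ from Lemma 4(i) with $s=0$ and $h=R$. Otherwise $g=\|F(Ac)\|>\varepsilon$, and we take
$$v_k=\frac{V}{g+3\delta},\qquad V=A^*F(Ac)+\kappa|A|(c-2a). \tag{10}$$
Since $\|c-2a\|\le3R$, we have $\|v_k\|\le1$.

Let $p\in\mathbb B_R$ be a $\boldsymbol\delta$-solution and put $u=F(Ap)$. The point $\tilde p=\frac12(p+U^*u/\kappa)$ lies in $\mathbb B_R$. Consider a run with $\|T(\tilde p-a)\|\le\varepsilon-2\delta$. Since $A^*u=\kappa|A|(2\tilde p-p)$,
$$V=A^*\big(F(Ac)-u\big)+T^2\big(c-p+2(\tilde p-a)\big).$$
Using (2) and completing the square, we obtain
$$\begin{aligned}\langle V,c-p\rangle&\ge(g-\delta)^2+\|T(c-p)\|^2+2\langle T(\tilde p-a),T(c-p)\rangle\\&\ge(g-\delta)^2-(\varepsilon-2\delta)^2\ \ge\ \delta(2g-3\delta)\ \ge\ \tfrac\delta2(g+3\delta).\end{aligned}$$
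The last two inequalities use $g>\varepsilon\ge3\delta$. Thus $v_k$ is a $\gamma$-cut for $p$ whenever $\|c_k-p\|\le R$, in either alternative. By Lemma 2, this run finds a solution.

**Step 2. We construct a system with no $\boldsymbol\varepsilon$-solution.** Put
$$M=(AA^*)^{1/2},\qquad Q=\kappa(2\kappa I+M)^{-1},\qquad\Gamma=(Q-Q^2)^{1/2},\qquad g=\varepsilon+\delta/4.$$
Then $0\le Q\le\frac12I$, and $\Gamma$ is invertible. As $A$ is not surjective, we can choose a unit vector $e\in H_2$ with $\zeta=\|A^*e\|=\|Me\|$ so small that
$$g(1+\zeta/\kappa)\le\varepsilon+(2-\sqrt3)\delta,\qquad\zeta(R+\varepsilon_1)<\delta/4. \tag{11}$$
The mapping $F^0y=ge+Qy$ satisfies (2). The reference system has $J_0=I-F^0$, $J_1=P_{\mathbb B_R}$, and all other mappings equal to $I$.

If $r_1(x)\le\varepsilon_1$, then $\|x\|\le R+\varepsilon_1$. Since $\|A^*Qe\|=\|QMe\|\le\zeta$, it follows that
$$r_0(x)\ge\langle e,F^0Ax\rangle\ge g-\zeta(R+\varepsilon_1)>\varepsilon.$$
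So the reference system has no $\boldsymbol\varepsilon$-solution.

**Step 3. We hide a $\boldsymbol\delta$-solution at an arbitrary $p\in\mathbb B_R$.** From $A=MU=U|A|$ and the functional calculus,
$$\Gamma A=U\chi(|A|),\qquad\chi(t)=\frac{t\sqrt{\kappa(\kappa+t)}}{2\kappa+t}.$$
Since $\chi(0)=0$, we have $U^*\Gamma A=\chi(|A|)$. For $t\ge0$,
$$0\le\kappa t-\chi(t)^2=\frac{\kappa^2t(4\kappa+3t)}{(2\kappa+t)^2}\le3\kappa^2.$$
Hence $\|U^*\Gamma A-T\|\le\sqrt3\,\kappa$. Define
$$Y_p=\{y\in H_2:\|U^*\Gamma y-Tp\|>\varepsilon+2\delta\}.$$
For $y\in Y_p$ and $w=y-Ap$, this estimate and (11) give
$$\|\Gamma w\|\ge\|U^*\Gamma w\|>\varepsilon+(2-\sqrt3)\delta\ge g(1+\zeta/\kappa). \tag{12}$$
In particular, $Ap\notin Y_p$.

Set $F_p=F^0$ on $Y_p$ and $F_p(Ap)=QAp$. We check (2) for the pair $y\in Y_p$ and $Ap$, where the difference of the values is $ge+Qw$. Since $\Gamma^{-1}(I-2Q)=(\kappa(\kappa I+M))^{-1/2}M$, we have $\|\Gamma^{-1}(I-2Q)e\|\le\zeta/\kappa$. Therefore, by (12),
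$$\begin{aligned}\langle ge+Qw,w\rangle-\|ge+Qw\|^2&=\|\Gamma w\|^2+g\langle(I-2Q)e,w\rangle-g^2\\&\ge\|\Gamma w\|\big(\|\Gamma w\|-g\zeta/\kappa\big)-g^2\ \ge0.\end{aligned}$$
Extend $F_p$ to $H_2$ by Lemma 1. Let system $p$ be the reference system with $J_0$ replaced by $I-F_p$. Since $\|QA\|\le\kappa$, the point $p$ is a $\boldsymbol\delta$-solution of system $p$.

**Step 4. We count the queries.** Run a method for at most $N$ rounds on the reference system. Consider its query points in $H_2$ together with the image under $A$ of its output. If all these points lie in $Y_p$, the run on system $p$ is identical and fails. Success on system $p$ thus requires $Tp$ to lie in one of at most $N+1$ closed balls of radius $\varepsilon+2\delta$, whose centers $U^*\Gamma y$ do not depend on $p$. For a deterministic method, this proves the lower bound in (9).

For each integer $n\le\mathcal N(2\varepsilon+4\delta)$, greedy selection gives $n$ points $Tp_j$ with mutual distances greater than $2\varepsilon+4\delta$. Each of the balls contains at most one of them. The success probability of a randomized method, averaged over the systems $p_j$, is therefore at most $(N+1)/n$. □

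The direction (10) is the usual split direction $A^*(I-J_0)A$ plus a viscosity term built from the positive operator $|A|$. Thus viscosity steps restarted from a net of anchors are optimal in the sense of (9).

**Corollary 2.** *Let $R=1$ and $\delta_0=\delta$, and let $\delta_i=0$ and $\varepsilon_i=\delta$ for $i\in\Lambda$. Suppose that $A$ is compact, with singular values of exact order $k^{-\nu}$, where $\nu>0$. As $\delta\to0$:*

*(i) the range residual $3\delta$ costs $\exp(\Theta(\delta^{-1/\nu}))$ rounds;*

*(ii) for fixed $b>2$, the best range residual that can be guaranteed in $\delta^{-b}$ rounds has exact order $\delta^{1/2}(\log(1/\delta))^{-\nu/2}$.*

*Both statements hold for deterministic methods and for randomized methods with success probability $1/2$.*

**Proof.** The operator $A$ is not surjective, and $T(\mathbb B_1)$ is an ellipsoid with semiaxes of exact order $\sqrt\delta\,k^{-\nu/2}$. By the classical entropy estimate for such ellipsoids [21], $\log\mathcal N(r)$ has exact order $(\delta/r^2)^{1/\nu}$ when $r/\sqrt\delta$ is small. Apply Theorem 2 with $\gamma=\delta/2$. □

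The obstruction is also present in finite dimensions. For the embedding $A:\mathbb R^d\to\mathbb R^{d+1}$, comparison of volumes in (9) gives $N^*+1\ge\big(\sqrt{\delta R}/(\varepsilon+2\delta)\big)^d$.

Finally, we return to the hierarchical problem. Let $\Phi:H_1\to H_1$ be strongly monotone and Lipschitz continuous. The operator $D-\xi f$ of [4] is an example.

**Theorem 3.** *Let the system $(J_i)$ have solution set $\Omega\ne\emptyset$. Let $z\in\Omega$ satisfy $\langle\Phi z,p-z\rangle\ge0$ for all $p\in\Omega$, and assume that $\|z\|\le R$. For each $n$, let $(J_i^n)$ be a system with $\sup_x\|J_i^nx-J_ix\|\le\delta_i^n$. Let $\varepsilon_i^n>\delta_i^n$ be tolerances such that $\mu>0$ for each $n$, and $\varepsilon_i^n\to0$ for each $i$.*

*Then a modification of the method of Theorem 1, with the same bound on the rounds and with access only to $(J_i^n)$, $\Phi$ and the parameters, returns an $\boldsymbol\varepsilon^n$-solution $x_n$ of $(J_i^n)$. Moreover, $x_n\to z$ in norm.*

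**Proof.** When the test at $c_k$ returns a solution, record it and continue the run with $v_k=\Phi c_k/\max\{1,\|\Phi c_k\|\}$. Let $X_n$ be the finite set of points recorded in all runs. Return a point $x_n\in X_n$ that minimizes
$$G_n(x)=\max_{y\in X_n}\langle\Phi x,x-y\rangle.$$
The parameters $s$ and $\gamma$ from Step 1 of the proof of Theorem 1 are at most $\varepsilon_0^n+\varepsilon_1^n$, so they tend to zero. In particular, the sets $X_n$ are uniformly bounded.

The point $z$ is a $\boldsymbol\delta^n$-solution of $(J_i^n)$. Consider a run with $\|P_Ez-q\|\le\gamma$. By Step 3 of the proof of Theorem 1, the index supplied by Lemma 2 for $p=z$ must be one at which a point $x_n^*$ was recorded. Thus $X_n\ne\emptyset$. At this index,
$$\langle\Phi c_k,c_k-z\rangle<\gamma\max\{1,\|\Phi c_k\|\},\qquad\|x_n^*-c_k\|\le s.$$
Hence $\limsup_n\langle\Phi x_n^*,x_n^*-z\rangle\le0$.

On $X_n$, the $i$-th residual of the exact system is at most $2\varepsilon_i^n$. By demiclosedness, every weak cluster point of a sequence $y_n\in X_n$ lies in $\Omega$. Therefore
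$$\limsup_n\ \max_{y\in X_n}\langle\Phi z,z-y\rangle\le0. \tag{13}$$
By (13) and strong monotonicity, any sequence $y_n\in X_n$ with $\limsup_n\langle\Phi y_n,y_n-z\rangle\le0$ converges strongly to $z$. In particular, $x_n^*\to z$.

Using (13) again, we get $\limsup_nG_n(x_n^*)\le0$. Since
$$\langle\Phi x_n,x_n-x_n^*\rangle\le G_n(x_n)\le G_n(x_n^*),$$
it follows that $\limsup_n\langle\Phi x_n,x_n-z\rangle\le0$. Thus $x_n\to z$. □

## 4. Conclusions

On an infinite dimensional domain, the accuracy that can be guaranteed for a nearly consistent split inclusion in a bounded number of rounds is governed by the pairwise criterion (7). The square-root loss, which is absent for one operator and for split feasibility, cannot be avoided by any deterministic or randomized method in this model. Compactness of $A$ removes the loss on the range side, but under the hypotheses of Theorem 2 the cost is a covering number determined by $(A^*A)^{1/4}$. The boundary case $\mu=0$, the exact polynomial factor in (9), and a matching lower bound on the cost for surjective $A$ are not settled here.

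## References

1. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
2. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
3. Kazmi, K.R.; Rizvi, S.H. An iterative method for split variational inclusion problem and fixed point problem for a nonexpansive mapping. *Optim. Lett.* **2014**, *8*, 1113–1124.
4. Ceng, L.-C.; Yuan, Q. Strong convergence of a new iterative algorithm for split monotone variational inclusion problems. *Mathematics* **2019**, *7*, 123.
5. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
6. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
7. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.
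8. Jang, U.; Ryu, E.K. Higher-order derivatives do not accelerate the computation of fixed points. *arXiv* **2026**, arXiv:2607.05947.
9. Park, J.; Ryu, E.K. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In *Proceedings of the 40th International Conference on Machine Learning*, 2023.
10. Zaslavski, A.J. *Approximate Solutions of Common Fixed-Point Problems*; Springer: Cham, Switzerland, 2016.
11. Combettes, P.L.; Woodstock, Z.C. A variational inequality model for the construction of signals from inconsistent nonlinear equations. *SIAM J. Imaging Sci.* **2022**, *15*, 84–109.
12. Combettes, P.L. Resolvent and proximal compositions. *Set-Valued Var. Anal.* **2023**, *31*, 22.
13. Motzkin, T.S.; Schoenberg, I.J. The relaxation method for linear inequalities. *Can. J. Math.* **1954**, *6*, 393–404.
14. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
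15. Brøndsted, A.; Rockafellar, R.T. On the subdifferentiability of convex functions. *Proc. Am. Math. Soc.* **1965**, *16*, 605–611.
16. Dudley, R.M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **1974**, *10*, 227–236.
17. Marino, G.; Xu, H.K. A general iterative method for nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2006**, *318*, 43–52.
18. Polyak, B.T. A general method of solving extremum problems. *Sov. Math. Dokl.* **1967**, *8*, 593–597.
19. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
20. Valentine, F.A. A Lipschitz condition preserving extension for a vector function. *Am. J. Math.* **1945**, *67*, 83–93.
21. Carl, B.; Stephani, I. *Entropy, Compactness and the Approximation of Operators*; Cambridge University Press: Cambridge, UK, 1990.
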